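# On the Generic Existence of Optimal Strategies in One-Dimensional Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an agent controls the volatility of a diffusion, the policy that solves her Bellman equation may fail to define a trajectory as a function of the underlying shocks. We prove that this failure is exceptional in discounted, time-homogeneous, one-dimensional problems with a compact action set, Lipschitz primitives, a standard growth condition, and a volatility bounded below by a positive constant. Attach one real payoff parameter to each end of the state space; on a bounded interval, these are the two terminal payoffs. For Lebesgue-almost every pair of parameters, an optimal Markov control exists in the strong sense, and the optimal trajectory is unique. No convexity or monotonicity is assumed. On bounded intervals, generic existence extends to combined control and stopping. The result is sharp. With smooth primitives, existence can fail along a whole line of parameters. With a flow payoff that is only Hölder continuous, of any given order below one, it can fail for all of them.

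**Keywords:** Optimal Control, Optimal Stopping, Strong Solution, Pathwise Uniqueness, Markov Control, Genericity, HJB Equation.

## 1 Introduction

A continuous-time economic model is usually solved by maximizing its Hamilton-Jacobi-Bellman (HJB) equation state by state. The maximizers describe a strategy only if the state equation that they generate has a *strong* solution, that is, one determined by the shocks of the model. Otherwise, implementing the optimum requires randomness that the model does not contain. The difficulty arises when the agent controls risk, as she does in portfolio, experimentation and contracting problems.

Strulovici and Szydlowski (2012, 2015; henceforth SS) show that the value function of a time-homogeneous, one-dimensional problem is twice continuously differentiable under Lipschitz, growth and non-vanishing volatility conditions. They obtain an optimal strategy when, in addition, the volatility selected by the HJB equation has bounded variation, so that Nakao's (1972) theorem applies. They verify this condition in several models, through monotonicity or differentiability of the policy, and observe that no general result seems to deliver it.

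The general theory does not fill this gap. It provides optimal weak or relaxed controls (El Karoui, Nguyen and Jeanblanc-Picqué, 1987; Haussmann and Lepeltier, 1990) and nearly optimal strong ones (Krylov, 1980). Recent work on scalar problems with finitely many actions still uses the weak formulation (Miao, 2026). There is also a real obstruction. Barlow (1982) constructs continuous, positive volatilities for which no strong solution exists, and Cox and Robinson (2023) exhibit a planar equation without a strong solution that arises from a control problem.

This paper shows that the standing assumptions of SS, with a positive volatility, already yield an optimal strategy for almost all payoffs. Theorem 1 perturbs the problem by two real numbers, one for each end of the state space. Outside a null set of perturbations, every Borel selection of maximizers generates a strong solution from every initial state, and all optimal controls produce the same trajectory. The action set is any compact metric space. Theorem 2 gives the corresponding existence result on a bounded interval when the agent also chooses when to stop. We are not aware of an earlier existence theorem for strong optimal controls, with controlled volatility, at this level of generality.

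Theorem 3 shows that the exceptional set can be nonempty, that one parameter is not enough, and that the Lipschitz assumption cannot be weakened to any Hölder condition. It also answers negatively the question of SS about bounded variation: there are Lipschitz problems in which the optimal volatility has infinite variation on every interval, for all terminal payoffs.

Why should optimization make the volatility regular? The optimal precision $2/\sigma^2$ is a partial derivative of a Hamiltonian that is convex in the value and its slope, and Lipschitz in the state. A change of $\varepsilon$ in the state moves this convex function by $O(\varepsilon)$, and moves its gradient by $O(\sqrt\varepsilon)$ in mean square. Varying two payoff parameters performs the averaging. The exponent $1/2$ is the borderline in the uniqueness theorems of Yamada and Watanabe (1971), Le Gall (1983), and Champagnat and Jabin (2018), but this averaged bound does not supply their hypotheses. Our main step is a sharper estimate, based on a Haar expansion of the Legendre transform: at the borderline scale, small oscillations are negligible and only jumps remain. Jumps are then handled by Le Gall's method.

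Section 2 describes the problem. Section 3 proves generic existence, and Section 4 adds stopping. Both end with an example. Section 5 contains the counterexamples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Control Problem

The state lies in a closed interval $\mathcal X$ with possibly infinite endpoints $\underline x<\bar x$. Actions lie in a nonempty compact metric space $\mathcal K$, and $r>0$ is the discount rate. The state follows
$$dX_t=\mu(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dB_t,\qquad X_0=x,\tag{1}$$
until the first time $\kappa$ at which it hits an endpoint, where it is absorbed. The flow payoff is $f(X_t,A_t)$, and $g$ is the payoff at a finite endpoint.

**ASSUMPTION 1** *The functions $\mu,\sigma,f$ are continuous on $\mathcal X\times\mathcal K$ and Lipschitz in $x$, uniformly in $a$.*

**ASSUMPTION 2** *There are constants $\underline\sigma>0$, $K_1$ and $0\le K_2<r$ such that $\sigma\ge\underline\sigma$ and $|\mu(x,a)|\le K_1+K_2|x|$.*

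These are the assumptions of SS, except that they bound $|\sigma|$ from below. Remark 1 explains why the sign matters. The drift condition is automatic when $\mathcal X$ is bounded.

A *weak control* consists of a filtered probability space, a Brownian motion $B$ on it, a progressively measurable $\mathcal K$-valued process $A$, and the solution $X$ of (1). The control is *admissible* if the filtration is the augmented filtration of $B$.

The payoffs depend on $\theta=(\theta_1,\theta_2)\in\mathbb R^2$ as follows.

- If $\underline x$ is finite, $\theta_1$ is added to $g(\underline x)$. Otherwise, $\theta_1\log(1+e^{-x})$ is added to the flow payoff.
- If $\bar x$ is finite, $\theta_2$ is added to $g(\bar x)$. Otherwise, $\theta_2\log(1+e^{x})$ is added to the flow payoff.

Let $k_\theta(x)$ be the total addition to the flow payoff, and $g_\theta$ the resulting terminal payoff. The value function $v_\theta(x)$ is the supremum, over admissible controls, of
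$$E\Big[\int_0^\kappa e^{-rt}\big(f(X_t,A_t)+k_\theta(X_t)\big)dt+e^{-r\kappa}g_\theta(X_\kappa)\Big].$$
Discounted terminal terms are zero when the terminal time is infinite. A control is *optimal* if it attains $v_\theta(x)$.

We use Theorem 1 and Lemma 1 of SS (numbering follows the 2012 version). They state that $v_\theta$ is $C^2$, has linear growth, equals $g_\theta$ at finite endpoints, and solves
$$\min_{a\in\mathcal K}\Gamma_\theta(x,a)=0,\qquad \Gamma_\theta=rv_\theta-f-k_\theta-\mu v_\theta'-\tfrac12\sigma^2v_\theta''.\tag{2}$$
Moreover, $e^{-\tilde rt}E|X_t|\to0$ for every $\tilde r>K_2$; the proof of this estimate applies to all weak controls. Itô's formula and localization then give
$$v_\theta(x)=E\Big[\int_0^\tau e^{-rt}(f+k_\theta+\Gamma_\theta)(X_t,A_t)\,dt+e^{-r\tau}v_\theta(X_\tau)\Big]\tag{3}$$
for every weak control and every stopping time $\tau\le\kappa$ such that $X_\tau$ is bounded on $\{\tau<\infty\}$. In particular, a weak control is optimal if and only if $\Gamma_\theta(X_t,A_t)=0$ for almost every $t<\kappa$, almost surely.

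A *selection* is a Borel map $\hat a$ with $\Gamma_\theta(x,\hat a(x))=0$ for all $x$. One exists by the measurable maximum theorem. Writing $\hat\mu(x)=\mu(x,\hat a(x))$ and $\hat\sigma(x)=\sigma(x,\hat a(x))$, consider
$$dX_t=\hat\mu(X_t)\,dt+\hat\sigma(X_t)\,dB_t\quad(t<\kappa),\qquad X_0=x.\tag{4}$$
By the Engelbert–Schmidt theorem, such an equation has a weak solution, unique in law, whenever the coefficients are Borel, have linear growth, and $\hat\sigma\ge\underline\sigma$ (Karatzas and Shreve, 1998, Theorem 5.5.15). So an optimal weak control always exists. The question is whether an admissible one does.

## 3 Existence of an Optimal Control

**THEOREM 1** *Under Assumptions 1–2, there is a Lebesgue-null set $\mathcal N\subset\mathbb R^2$ such that the following holds for every $\theta\notin\mathcal N$, every selection $\hat a$, and every initial state.*

*i) Equation (4) has a strong solution $X^*$, and pathwise uniqueness holds.*

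*ii) The Markov control $A_t^*=\hat a(X^*_t)$ is admissible and optimal.*

*iii) The state process of any optimal weak control equals the solution $X^*$ driven by the same Brownian motion.*

The proof has three steps. We show that the two parameters move the value and its slope in two independent directions at every state. We deduce that the optimal volatility has a specific regularity for almost all $\theta$. Finally, we show that this regularity implies pathwise uniqueness.

Let $m=2/\sigma^2$ and define, for $z\in\mathbb R^2$,
$$H(x,z)=\max_{a\in\mathcal K}\,m(x,a)\big(f(x,a)+z_1+\mu(x,a)z_2\big).$$
Equation (2) is equivalent to
$$v_\theta''(x)+H(x,z(x,\theta))=0,\qquad z(x,\theta)=\big(k_\theta(x)-rv_\theta(x),\,v_\theta'(x)\big),\tag{5}$$
and the two equations have the same optimizers. For $x$ in a compact interval, $H$ is convex and uniformly Lipschitz in $z$, and it is Lipschitz in $x$ uniformly over bounded sets of $z$. Solutions of (5) are therefore $C^2$ up to any finite endpoint. Writing $\partial H$ for the subdifferential in $z$, every optimizer $a$ at $x$ satisfies
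$$\big(m(x,a),\,m(x,a)\mu(x,a)\big)\in\partial H(x,z(x,\theta)).\tag{6}$$

The first step is proved in Appendix A.

**LEMMA 1** *For each compact interval $J\subset\mathcal X$, there is a constant $C$ such that $|\theta-\theta'|\le C|z(x,\theta)-z(x,\theta')|$ for all $x\in J$ and $\theta,\theta'\in\mathbb R^2$.*

For a bounded function $\phi$ on a compact interval $J$, let $\operatorname{osc}_\varepsilon\phi(x)$ be its oscillation on $J\cap(x-\varepsilon,x+\varepsilon)$. Say that $\phi$ is *tame* on $J$ if it has one-sided limits at every point and
$$\inf_{\delta>0}\ \liminf_{\varepsilon\downarrow0}\ \frac1\varepsilon\int_J\min\{\operatorname{osc}_\varepsilon\phi(x),\delta\}^2\,dx=0.\tag{7}$$
Condition (7) says that small oscillations contribute no quadratic variation along some sequence of scales. It holds for functions of bounded variation, and for Hölder functions of order above $1/2$.

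The second step is the core of the paper. It is proved in Appendix B.

**PROPOSITION 1** *Under Assumptions 1–2, the following holds for almost every $\theta$.*

*i) For every selection, $\hat\sigma$ is tame on every compact subinterval of $\mathcal X$.*

*ii) For almost every $x$, all optimizers in (2) have the same drift and volatility.*

The third step is proved in Appendix C.

**PROPOSITION 2** *Let $\hat\mu,\hat\sigma$ be bounded Borel functions on a compact interval $J$, with $\hat\sigma\ge\underline\sigma>0$ tame. Two solutions of (4) with the same initial state, filtration and Brownian motion coincide until they reach the boundary of $J$.*

*Proof of Theorem 1.* Fix $\theta$ as in Proposition 1. Exhausting $\mathcal X$ by compact intervals, Proposition 2 gives pathwise uniqueness for (4). Weak existence and pathwise uniqueness imply strong existence, by the Yamada–Watanabe theorem (Revuz and Yor, 1999, Theorem IX.1.7). This proves i), and ii) follows from (3).

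Under any optimal weak control, $A_t$ is an optimizer at $X_t$ for almost every $t<\kappa$. Since $\sigma\ge\underline\sigma$, the occupation times formula shows that $X$ spends no time before $\kappa$ in a Lebesgue-null set. By Proposition 1 ii), $X$ solves (4). Pathwise uniqueness gives iii). ∎

### 3.1 Example: Experimentation with Divisible Resources

In the bandit model of SS, the belief follows $dX_t=X_t(1-X_t)\xi(A_t)dB_t$, and the flow payoff is $xf_H(a)+(1-x)f_L(a)$. For a resource divided between two arms, SS obtain an optimal control when $\xi$ and $(f_H-f_L)/\xi^2$ are monotone in the same direction.

Let $\mathcal K$ be any compact set of allocations across any number of arms, with $f_H$, $f_L$ and $\xi>0$ continuous. The log-odds $Y=\log(X/(1-X))$ have volatility $\xi(a)$ and drift $(x-\frac12)\xi(a)^2$, so Assumptions 1–2 hold on $\mathbb R$. By Theorem 1, an optimal admissible Markov allocation exists for almost every $\theta$, once $-\theta_1\log x-\theta_2\log(1-x)$ is added to the flow payoff.

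## 4 Optimal Control and Stopping

Suppose now that $\mathcal X$ is bounded, that $g$ is continuous on $\mathcal X$, and that the agent also chooses a stopping time $\tau\le\kappa$. In this section only, let $g_\theta(x)=g(x)+\theta_1+\theta_2x$. Define
$$V_\theta(x)=\sup E\Big[\int_0^\tau e^{-rt}f(X_t,A_t)\,dt+e^{-r\tau}g_\theta(X_\tau)\Big],$$
where the supremum is over all weak controls and stopping times.

**THEOREM 2** *Suppose that Assumptions 1–2 hold, $\mathcal X$ is bounded and $g$ is continuous. For almost every $\theta$, there is a Borel policy $\hat a$ with the following property. From every initial state, (4) has a pathwise unique strong solution up to the first entry into $\{V_\theta=g_\theta\}$, and following $\hat a$ and stopping at that time attains $V_\theta$.*

The proof begins with a nonlinear version of the concave majorant construction of Dayanik and Karatzas (2003), in the spirit of Beckenbach (1937).

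*Proof.* Let $w_\lambda$ be the value of the problem without stopping when the terminal payoffs are $\lambda\in\mathbb R^2$. It solves $w''+H(x,(-rw,w'))=0$, and it is Lipschitz in $\lambda$, uniformly in $x$.

The difference $u$ of two solutions of this equation satisfies
$$u''=rcu-bu',\tag{8}$$
with $b$ and $c>0$ bounded and Borel (see Appendix A). Since $(e^{\int b}u')'$ has the sign of $u$, the conditions $u(y)=0$ and $u'(y)>0$ imply $u'>0$ everywhere. Solutions that agree at two points are therefore equal, and every solution is some $w_\lambda$.

*Step 1: the continuation region.* Fix $\theta$ and an interior state $x$. Under a constant action,
$$w_\lambda(y)\ge\lambda_1E_y[e^{-r\kappa};X_\kappa=\underline x]+\lambda_2E_y[e^{-r\kappa};X_\kappa=\bar x]-C.$$
Both expectations are positive at $y=x$, and their sum is bounded away from zero uniformly in $y$. Hence some solutions lie above $g_\theta$, and among them one, say $w$, minimizes $w(x)$.

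This solution touches $g_\theta$ in $[x,\bar x]$. Otherwise, $w>g_\theta$ on $[y,\bar x]$ for some $y<x$. Keep the value at $y$ and lower the slope there slightly. By (8), the new solution is higher to the left of $y$ and lower to the right. It remains above $g_\theta$, which contradicts minimality. Similarly, $w$ touches $g_\theta$ in $[\underline x,x]$.

By (3), $V_\theta\le w$. If $w(x)=g_\theta(x)$, immediate stopping is optimal. If not, let $(\alpha,\beta)$ be the component of $\{w>g_\theta\}$ containing $x$, so that $w=g_\theta$ at $\alpha$ and $\beta$. Following a weak solution of (4), for a selection associated with $w$, until it leaves $(\alpha,\beta)$ yields the payoff $w$. Thus $V_\theta=w$ on $[\alpha,\beta]$, and $(\alpha,\beta)$ is a component of $\{V_\theta>g_\theta\}$.

*Step 2: the exceptional set.* Call $w_\lambda$ *bad* if Proposition 1 i) fails for it. The corresponding $\lambda$ form a null set. Fix interior rationals $x_1<x_2$. As $w_\lambda$ is Lipschitz in $\lambda$, the pairs $(w(x_1),w(x_2))$ with $w$ bad lie in a Borel null set $N$.

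The map $\Psi(\theta)=(V_\theta(x_1),V_\theta(x_2))$ is Lipschitz. Suppose that it is differentiable at $\theta$, and that $x_1,x_2$ lie in the same component $(\alpha,\beta)$ of $\{V_\theta>g_\theta\}$. The payoff of the weak strategy in Step 1 is affine in the parameter, lies below the value, and touches it at $\theta$. Hence
$$\nabla_\theta V_\theta(x_i)=\phi_\alpha(x_i)(1,\alpha)+\phi_\beta(x_i)(1,\beta),$$
where $\phi_\alpha(y)=E_y[e^{-r\tau};X_\tau=\alpha]$, $\phi_\beta$ is defined likewise, and $\tau$ is the exit time.

These functions solve an equation of the form (8), with boundary values $(1,0)$ and $(0,1)$. So $\phi_\alpha$ is strictly decreasing, $\phi_\beta$ is strictly increasing, and
$$\det D\Psi(\theta)=(\beta-\alpha)\big(\phi_\alpha(x_1)\phi_\beta(x_2)-\phi_\beta(x_1)\phi_\alpha(x_2)\big)>0.$$
By the area formula for Lipschitz maps, $\det D\Psi=0$ almost everywhere on $\Psi^{-1}(N)$. Taking a union over rational pairs, we conclude that for almost every $\theta$, no component is associated with a bad solution.

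On each of the countably many components, let $\hat a$ be a selection for the associated solution, and let it be constant elsewhere. Proposition 2 and the Yamada–Watanabe theorem complete the proof. ∎

### 4.1 Example: Principal-Agent Problems

In the reduced form of Sannikov's (2008) model, the principal controls the agent's continuation utility,
$$dW_t=\big(rW_t-u(C_t)+h(A_t)\big)dt+\psi(A_t)dB_t,$$
and receives the flow $A_t-C_t$. SS obtain a strong solution when $h$ is three times differentiable with $h(0)=0$, $h'(0)>0$, $h''>0$ and $h'''\ge0$.

Let effort and consumption range over any compact sets, with $u$, $h$ and $\psi>0$ continuous. Suppose that the principal may terminate at any time, must do so at the ends of $[0,\bar w]$, and then receives $F_0(w)+\theta_1+\theta_2w$ with $F_0$ continuous. By Theorem 2, for almost every $\theta$ her problem has an optimal solution that depends only on the output shocks $B$.

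## 5 Limits to Existence

**THEOREM 3** *Let $\mathcal X=[0,1]$ and $r>0$. Each of the following occurs in a problem in which $\mathcal K$ is a compact interval, Assumption 2 holds, and the primitives are continuous.*

*i) The primitives are $C^\infty$. For $g(0)=0$ and every value of $g(1)$, there is no optimal admissible control from any interior state.*

*ii) Given any $\alpha\in(0,1)$: $\mu=0$, $\sigma$ depends only on $a$, and $f$ is $\alpha$-Hölder in $x$, uniformly in $a$. For every pair of terminal payoffs, there is no optimal admissible control from any interior state.*

*iii) Given any $q\in[1,2)$: Assumption 1 holds. For every pair of terminal payoffs, the selection is unique and $\hat\sigma$ has infinite $q$-variation on every nondegenerate interval.*

Say that $\phi$ has *exact order* $\beta$ if there are constants $c,C>0$ such that $c|I|^\beta\le\operatorname{osc}_I\phi\le C|I|^\beta$ for every interval $I\subset[0,1]$. The next lemma is a version of Barlow's (1982) theorem. Appendix D proves it in the form that we need.

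**LEMMA 2** *If $\hat\mu$ is continuous and $\hat\sigma>0$ has exact order $\beta\in(0,1/2)$ on $[0,1]$, then (4) has no strong solution from any interior state.*

*Proof of Theorem 3.* Fix $0<\gamma<\beta<1$ with $\beta+\gamma\ne1$. Let $\chi(p)=(1+p^2)^{-3/2}$ and $\varepsilon_j=N^{-j}$, with $N>1$ chosen below. Define
$$G(x,p)=2p+\sqrt{1+p^2}+\lambda\chi(p)\sum_{j\ge1}\varepsilon_j^{\beta+\gamma}\sin\big(x/\varepsilon_j+p/\varepsilon_j^\gamma\big).$$
We have $|\chi'|+|\chi''|\le C\chi$ and $\sum_j\varepsilon_j^{\beta-\gamma}<\infty$. So $G_{pp}\ge\chi/2$ when $\lambda>0$ is small, and $G_p(x,\cdot)$ increases from $1$ to $3$. Also, $G$ is Hölder in $x$ of order $\min\{1,\beta+\gamma\}$, uniformly in $p$.

Take $\mathcal K=[1,3]$, $\mu=0$, $\sigma=\sqrt{2/a}$, and
$$f(x,a)=-\frac1a\sup_{p\in\mathbb R}\big(ap-G(x,p)\big).$$
The supremum is finite, convex and lower semicontinuous in $a\in[1,3]$, hence continuous. It inherits the Hölder bound in $x$. By convex duality, $H(x,z)=G(x,z_1)$, with the unique maximizer $a=G_p(x,z_1)$.

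For any terminal payoffs, $v''+G(x,-rv)=0$ has a $C^2$ solution, since it is the Euler equation of a convex, coercive functional. Put $p(x)=-rv(x)$ and $\hat a(x)=G_p(x,p(x))$. Identity (3) holds for $v$. Approximating the continuous map $\hat a$ uniformly by Lipschitz policies shows that $v$ is the value function. An optimal admissible control must therefore produce a strong solution of (4).

We claim that $\hat a$ has exact order $\beta$. Let $\varphi_j(x)=x/\varepsilon_j+p(x)/\varepsilon_j^\gamma$. There is a $j_0$, depending on $p$, such that $\frac12\le\varepsilon_j\varphi_j'\le2$ for $j\ge j_0$. Up to terms that are Hölder of order $\min\{1,\beta+\gamma\}>\beta$, the function $\hat a$ equals $\lambda\chi(p(x))W(x)$, where
$$W=\sum_{j\ge j_0}\varepsilon_j^\beta\cos\varphi_j.$$
On an interval of length $4\pi\varepsilon_n$, with $n\ge j_0$, the $n$th term oscillates by $2\varepsilon_n^\beta$. The other terms together oscillate by at most
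$$\varepsilon_n^\beta\Big(8\pi\sum_{i\ge1}N^{-i(1-\beta)}+2\sum_{i\ge1}N^{-i\beta}\Big).$$
This is at most $\varepsilon_n^\beta$ once $N$ is large, depending only on $\beta$. So $W$ has exact order $\beta$. Since $\chi(p(x))$ is positive and Lipschitz, so do $\hat a$ and $\hat\sigma=\sqrt{2/\hat a}$.

For ii), choose $\gamma<\beta<1/2$ with $\beta+\gamma\ge\alpha$, and apply Lemma 2.

For iii), choose $1/2<\beta<1/q$ and $1-\beta<\gamma<\beta$. Then $f$ is Lipschitz in $x$. Splitting any interval into $n$ equal parts shows that the $q$-variation sums of $\hat\sigma$ reach $cn^{1-\beta q}$, which tends to infinity.

For i), take $\sigma_0:[0,1]\to[1,2]$ of exact order $1/4$, for instance an affine transform of a function $W$ as above. Its graph is closed, so it is the zero set of a $C^\infty$ function $\zeta\ge0$. Let $\mathcal K=[1,2]$, $\sigma=a$, $\mu=rx$ and $f=-\zeta$. The function $g(1)x$ solves (2) with the required boundary values, and $\Gamma=\zeta$. An optimal control must satisfy $A_t=\sigma_0(X_t)$ for almost every $t<\kappa$. Lemma 2 rules this out for admissible controls. ∎

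**REMARK 1** Positivity of $\sigma$ cannot be replaced by $|\sigma|\ge\underline\sigma$. Let $\mathcal X=[-1,1]$, $\mathcal K=\{-1,1\}$, $\mu=0$, $\sigma=a$, $f=ax$ and $X_0=0$. Under every control, $X$ is a stopped Brownian motion, so the terminal payoffs do not affect the agent's choice. The upper bound $E\int_0^\kappa e^{-rt}|X_t|dt$ on the flow payoff is approached by sampling the sign of $X$ at discrete times. It is attained only if $dX_t=\operatorname{sgn}(X_t)dB_t$, which is Tanaka's equation and has no strong solution.

## 6 Conclusion

In one-dimensional, time-homogeneous problems with positive volatility, the conditions that make the value function smooth also produce an optimal strategy, for almost all payoffs. The argument does not identify the exceptional parameters. For a model with exactly specified payoffs, sufficient conditions such as those of SS remain necessary tools, as Theorem 3 i) shows. Our proof uses the fact that the HJB equation is an ordinary differential equation, and we leave open whether generic existence holds when the primitives depend on time.

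## A Proof of Lemma 1

Let $u=v_\theta-v_{\theta'}$, $k=k_{\theta-\theta'}$, $\xi=ru-k$ and $\eta=u'$. Fix $x_0\in J$ and put
$$d=|(\xi,\eta)(x_0)|=|z(x_0,\theta)-z(x_0,\theta')|.$$
The difference $H(x,z(x,\theta))-H(x,z(x,\theta'))$ lies between the values of $m(-\xi+\mu\eta)$ at a selection for $\theta$ and at a selection for $\theta'$. Hence
$$\xi'=r\eta-k',\qquad \eta'=c\xi-b\eta,\tag{9}$$
where $(c,b)$ is a Borel convex combination of the two corresponding values of $(m,m\mu)$. On compact sets, $b$ and $c$ are bounded and $c$ is bounded away from zero, uniformly in $\theta,\theta'$.

If $\mathcal X$ is bounded, then $k=0$. Grönwall's inequality gives $|u|\le Cd$ at both endpoints, which is the claim.

Suppose that $\mathcal X$ is unbounded. Then
$$k'(x)=\frac{\alpha_2e^x-\alpha_1}{1+e^x},$$
where $\alpha_i=\theta_i-\theta_i'$ if the $i$th end is infinite, and $\alpha_i=0$ otherwise. This function changes sign at most once, and never when $\mathcal X$ is a half-line. So $k$ is monotone on an unbounded side of $x_0$. Reflecting the state and exchanging $\theta$ and $\theta'$ if needed, assume that $k$ is nonincreasing on $[x_0,\infty)\subset\mathcal X$.

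Take an optimal weak control for $\theta$ from $x_0+2$, and let $\tau$ be the hitting time of $x_0$. Applying (3) to both value functions under this control gives
$$u(x_0+2)\le E\Big[(1-e^{-r\tau})\frac{k(x_0)}r+e^{-r\tau}u(x_0)\Big]\le u(x_0)+\frac dr.\tag{10}$$

For a lower bound, let $(\xi^y,\eta^y)$ solve (9) without the term $k'$, starting from $(1,0)$ at $y$. Because $r$ and $c$ are positive, both components remain nonnegative to the right of $y$. Thus $\xi^y\ge1$ and $\eta^y(x)\ge c_0(x-y)$ for $x_0\le y\le x\le x_0+2$, with $c_0>0$ depending only on $J$ and the primitives. Variation of constants yields
$$\eta(x)\ge c_0\int_{x_0}^x(x-y)|k'(y)|\,dy-Cd.$$
Integrating over $[x_0,x_0+2]$ and using (10), we get $\int_{x_0}^{x_0+1}|k'|\le Cd$.

This integral is a norm in $\alpha$ that depends continuously on $x_0$, so $|\alpha|\le Cd$. If one endpoint is finite, Grönwall's inequality in (9) now bounds $\xi$, and therefore $u$, by $Cd$ at that endpoint. This bounds the remaining coordinate of $\theta-\theta'$. ∎

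## B Proof of Proposition 1

Fix a compact interval $J$ and write $I_\varepsilon(x)=J\cap[x-\varepsilon,x+\varepsilon]$. The diameters defined below are upper semicontinuous, hence Borel, because the subdifferentials are bounded and have closed graphs.

### B.1 Convex Functions of One Variable

**LEMMA 3** *Let $G:J\times\mathbb R\to\mathbb R$ be continuous, convex and $M$-Lipschitz in $p$, and $L$-Lipschitz in $x$ for $|p|\le R$. Let $\omega_\varepsilon(x,p)$ be the diameter of $\bigcup_{y\in I_\varepsilon(x)}\partial G(y,p)$. Then*
$$\sup_{\varepsilon>0}\frac1\varepsilon\int_J\int_{-R}^R\min\{\omega_\varepsilon(x,p),\delta\}^2\,dp\,dx$$
*tends to zero with $\delta$. For $\delta\le1$, it is bounded by a constant depending only on $M$, $L$ and $|J|$.*

*Proof. Step 1: Haar coefficients.* Let $G^*(x,s)=\max_{|p|\le R}(sp-G(x,p))$. It is convex in $s$ and $L$-Lipschitz in $x$. For a closed dyadic interval $D\subset[-M,M]$, let $h_D$ equal $|D|^{-1/2}$ on the right half of $D$, $-|D|^{-1/2}$ on the left half, and zero elsewhere. Set
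$$c_D(x)=\int G^*(x,s)h_D(s)\,ds,\qquad\gamma_D(x)=4|D|^{-3/2}c_D(x).$$
Integration by parts shows that $\gamma_D(x)$ is the average of $\partial_sG^*(x,\cdot)$ over $D$ with respect to the triangular probability density.

If $|p|\le R$ and $s\in\partial G(x,p)$, then $p\in\partial G^*(x,s)$. By monotonicity of $\partial_sG^*$,
$$s\le\min D\ \Rightarrow\ \gamma_D(x)\ge p,\qquad s\ge\max D\ \Rightarrow\ \gamma_D(x)\le p.\tag{11}$$

The functions $h_D$ are orthonormal, so Bessel's inequality gives
$$\sum_D(c_D(x)-c_D(y))^2\le2ML^2|x-y|^2.$$
By Fatou's lemma, $\sum_Dc_D'(x)^2\le2ML^2$ for almost every $x$. The tails
$$t_\eta(x)=\Big(\sum_{|D|\le\eta}c_D'(x)^2\Big)^{1/2}$$
are therefore uniformly bounded and tend to zero almost everywhere as $\eta\downarrow0$.

*Step 2: a packing estimate.* Fix a compact interval $I\subset J$. Let $\ell^-(p)$ and $\ell^+(p)$ be the smallest and largest elements of $\bigcup_{y\in I}\partial G(y,p)$. Both are nondecreasing in $p$. Put $\omega=\ell^+-\ell^-$.

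When $|p|\le R$ and $\omega(p)>0$, choose a longest dyadic interval $D(p)\subset[\ell^-(p),\ell^+(p)]$. Then
$$|D(p)|\le\omega(p)<4|D(p)|,\qquad p\in\gamma_{D(p)}(I).\tag{12}$$
The second property follows from (11) and continuity of $\gamma_{D(p)}$.

Let $\mathcal S$ be the set of distinct intervals so chosen. We claim that
$$\sum_{D\in\mathcal S}|D|\le18M.\tag{13}$$
Let $D_0=D(p_0)$ be maximal in $\mathcal S$ for inclusion, and suppose that $D(p)\subsetneq D_0$. If $p>p_0$, then $\ell^+(p)\ge\ell^+(p_0)\ge\max D_0$. Hence
$$\max D_0-\min D(p)\le\omega(p)<4|D(p)|.$$
There are at most four such intervals of each length. The case $p<p_0$ is symmetric. The members of $\mathcal S$ contained in $D_0$ thus have total length at most $|D_0|(1+8\sum_{i\ge1}2^{-i})=9|D_0|$. Maximal members have disjoint interiors and lie in $[-M,M]$, which proves (13).

*Step 3: summation.* The length of $\gamma_D(I)$ is at most $4|D|^{-3/2}\int_I|c_D'|$. By (12), (13) and the Cauchy–Schwarz inequality,
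$$\int_{-R}^R\omega^2\,1_{\{\omega\le\eta\}}\,dp\le\sum_{D\in\mathcal S,\,|D|\le\eta}16|D|^2\,|\gamma_D(I)|\le64\int_I\sum_{D\in\mathcal S,\,|D|\le\eta}|D|^{1/2}|c_D'|\le64\sqrt{18M}\int_It_\eta.$$
This holds also for $\eta=\infty$. Now use
$$\min\{\omega,\delta\}^2\le\omega^21_{\{\omega\le\sqrt\delta\}}+\delta\omega^2,$$
take $I=I_\varepsilon(x)$, and integrate over $x\in J$. The supremum in the lemma is at most $128\sqrt{18M}\int_J(t_{\sqrt\delta}+\delta t_\infty)$. Dominated convergence concludes the proof. ∎

### B.2 The Hamiltonian

**LEMMA 4** *Fix $\Lambda,R>0$. Let $\Omega_\varepsilon(x,z)$ be the diameter of the union of the sets $\partial H(y,z')$ over $y\in I_\varepsilon(x)$ and $|z'-z|_\infty\le\Lambda\varepsilon$. Then*
$$\lim_{\delta\downarrow0}\ \sup_{0<\varepsilon\le1}\frac1\varepsilon\int_J\int_{[-R,R]^2}\min\{\Omega_\varepsilon(x,z),\delta\}^2\,dz\,dx=0.$$

*Proof.* For $e\in\{-1,1\}^2$, put $z^e=z+2\Lambda\varepsilon e$. Given $x$, the function $H(x,\cdot)$ is differentiable at $z$ and at the four points $z^e$, for almost every $z$. Fix such a $z$ and let $\zeta^0=\nabla H(x,z)$.

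Take $\zeta\in\partial H(y,z')$, with $y$ and $z'$ as in the statement. Choose $e$ to match the signs of $\zeta-\zeta^0$, and take any $\zeta^e\in\partial H(y,z^e)$. The $i$th coordinate of $z^e-z'$ has sign $e_i$ and absolute value in $[\Lambda\varepsilon,3\Lambda\varepsilon]$. Monotonicity of the subdifferential gives
$$\Lambda\varepsilon|\zeta-\zeta^0|_1\le(\zeta-\zeta^0)\cdot(z^e-z')\le(\zeta^e-\zeta^0)\cdot(z^e-z')\le3\Lambda\varepsilon|\zeta^e-\zeta^0|_1.$$
Let $\omega^i_\varepsilon$ be the diameter defined in Lemma 3 for $H$ as a function of $(x,z_i)$, with the other coordinate fixed. It follows that
$$\Omega_\varepsilon(x,z)\le6\sum_e\Big(\omega^1_\varepsilon(x,z^e)+\omega^2_\varepsilon(x,z^e)+|\nabla H(x,z^e)-\nabla H(x,z)|_1\Big).$$

It suffices to prove the assertion for each term on the right. For $\omega^1_\varepsilon$ and $\omega^2_\varepsilon$, apply Lemma 3 with $R+2\Lambda$ in place of $R$, and use dominated convergence in the fixed coordinate.

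For the last term, note that a smooth, convex, $M$-Lipschitz function $\phi$ satisfies $\|D^2\phi\|\le\Delta\phi$. By the divergence theorem, the integral of $\Delta\phi$ over a fixed square is at most $CM$. Mollification therefore gives
$$\int_{[-R,R]^2}|\nabla H(x,z^e)-\nabla H(x,z)|_1\,dz\le C\varepsilon.$$
Since $\min\{t,\delta\}^2\le\delta t$, this term contributes at most $C\delta$. ∎

### B.3 Averaging over the Parameter

It suffices to consider $x$ in a fixed compact interval $J\subset\mathcal X$ and $\theta$ in a fixed compact square $\Theta$. The value $v_\theta(x)$ is finite and convex in $\theta$, hence continuous in $\theta$. Consequently $z$ is jointly Borel.

By the moment estimate in Section 2, $v_\theta(x)$ is bounded on $J\times\Theta$. The mean value theorem bounds $v'_\theta$ at some point of $J$. Equation (5) and Grönwall's inequality then bound $v_\theta'$ and $v_\theta''$ throughout $J$. So $z$ takes values in some square $[-R,R]^2$ and is $\Lambda$-Lipschitz in $x$, uniformly over $\Theta$.

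By Lemma 1, $\theta\mapsto z(x,\theta)$ has a Lipschitz inverse on its image. Therefore, for every Borel $\phi\ge0$ and every $x\in J$,
$$\int_\Theta\phi(z(x,\theta))\,d\theta\le C\int_{[-R,R]^2}\phi(z)\,dz.\tag{14}$$

*Uniqueness of the coefficients.* For each $x$, the function $H(x,\cdot)$ is differentiable almost everywhere. By (14) and Fubini's theorem, for almost every $\theta$ it is differentiable at $z(x,\theta)$ for almost every $x$. At such points, (6) determines $m$ and $m\mu$. Since $\sigma>0$, it determines $\sigma$ and $\mu$. This proves ii).

*Condition (7).* For any selection, let $\hat m=2/\hat\sigma^2$. By (6),
$$\operatorname{osc}_\varepsilon\hat m(x)\le\Omega_\varepsilon(x,z(x,\theta)).$$
Define
$$Q(\theta,\delta)=\liminf_{n\to\infty}\ n\int_J\min\{\Omega_{1/n}(x,z(x,\theta)),\delta\}^2dx.$$
Fatou's lemma, (14) and Lemma 4 give $\int_\Theta Q(\theta,\delta)\,d\theta\to0$ as $\delta\downarrow0$. Thus $\inf_\delta Q(\theta,\delta)=0$ for almost every $\theta$, and the exceptional set does not depend on the selection. As $\hat\sigma$ is a Lipschitz function of $\hat m$ on $J$, it satisfies (7).

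*One-sided limits.* For a dyadic interval $D$, construct $\gamma_D(x,z_2)$ as in Lemma 3 from the function $p\mapsto H(x,(p,z_2))$. It is Lipschitz on $J\times[-R,R]$. Hence
$$\Phi_\theta(x)=z_1(x,\theta)-\gamma_D(x,z_2(x,\theta))$$
is Lipschitz in $x$, uniformly over $\Theta$. Its number of zeros in $J$ is at most
$$C\liminf_{n\to\infty}\ n\,\big|\{x\in J:|\Phi_\theta(x)|\le1/n\}\big|.$$
For each $x$, the strip $\{z\in[-R,R]^2:|z_1-\gamma_D(x,z_2)|\le1/n\}$ has area at most $4R/n$. By (14) and Fatou's lemma, the displayed bound is integrable over $\Theta$. So, for almost every $\theta$, the function $\Phi_\theta$ has finitely many zeros for every dyadic $D$.

Suppose that $\hat m$ lacks a one-sided limit at some point. Then there are a dyadic $D$ and a strictly monotone sequence of states along which $\hat m$ is alternately below $\min D$ and above $\max D$. By (6) and (11), $\Phi_\theta$ is alternately nonpositive and nonnegative along this sequence. It then has infinitely many zeros, a contradiction. ∎

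## C Proof of Proposition 2

Let $X,Y$ be the two solutions. Let $\tau$ be the minimum of a fixed time and the first time at which either solution reaches the boundary of $J$.

Define the scale function $s$ by $s'=\exp(-\int2\hat\mu/\hat\sigma^2)$. Its derivative is Lipschitz and bounded away from zero. Up to $\tau$, the processes $s(X)$ and $s(Y)$ are bounded martingales with volatilities $\varsigma(X)$ and $\varsigma(Y)$, where $\varsigma=s'\hat\sigma$. Put $Z=s(X)-s(Y)$.

Following Le Gall (1983), consider $M^u=us(X)+(1-u)s(Y)$ for $u\in[0,1]$. Because $\varsigma$ is bounded below by a positive constant, so is the volatility of $M^u$. Tanaka's formula and the occupation times formula give, uniformly in $u$,
$$E\int_0^\tau\phi(M^u_t)\,dt\le C\int\phi\qquad\text{for all Borel }\phi\ge0.\tag{15}$$

For $y\in J$, let $T_y$ be the set of times $t<\tau$ at which $X_t\ne Y_t$ and $y$ lies in the closed interval between them. If $t\in T_y$ and $|Z_t|\ge\eta$, the set of $u$ with $|M^u_t-s(y)|\le\eta$ has measure at least $\eta/|Z_t|$. Apply (15) to the indicator of $[s(y)-\eta,s(y)+\eta]$, integrate over $u$, divide by $\eta$, and let $\eta\downarrow0$. This gives
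$$E\int_{T_y}\frac{dt}{|Z_t|}<\infty.\tag{16}$$

Fix $\delta>0$. Since $\hat\sigma$ has one-sided limits, there is a finite set $F$ such that $\hat\sigma$ oscillates by at most $\delta$ on each component of $J\setminus F$. Given $\varepsilon>0$, let $\rho=\varepsilon\min s'/3$. If $t<\tau$ and $|Z_t|\le2\rho$, then $|X_t-Y_t|<\varepsilon$ and
$$(\varsigma(X_t)-\varsigma(Y_t))^2\le C\Big(\varepsilon^2+\min\{\operatorname{osc}_\varepsilon\hat\sigma(X_t),\delta\}^2+\sum_{y\in F}1_{T_y}(t)\Big).$$

Let $\psi(0)=\psi'(0)=0$ and $\psi''(z)=\rho^{-1}1_{\{\rho<|z|\le2\rho\}}$, so that $\psi(z)\ge|z|-2\rho$. Apply the Itô–Tanaka formula to $\psi(Z)$ and use (15) with $u=1$. We obtain
$$E|Z_\tau|\le C\varepsilon+\frac C\varepsilon\int_J\min\{\operatorname{osc}_\varepsilon\hat\sigma,\delta\}^2dx+C\sum_{y\in F}E\int_{T_y}\frac{1_{\{|Z_t|\le2\rho\}}}{|Z_t|}\,dt,$$
with $C$ independent of $\varepsilon$ and $\delta$.

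The last term vanishes as $\varepsilon\downarrow0$, by (16) and dominated convergence. Taking the lower limit in $\varepsilon$ and then the infimum in $\delta$, Condition (7) gives $Z_\tau=0$. Since $Z$ is a martingale, it vanishes on $[0,\tau]$. ∎

## D Proof of Lemma 2

Extend $\hat\mu$ and $\hat\sigma$ to $\mathbb R$ as even functions of period two. The oscillation bounds persist on intervals of length at most one. For $\eta\in(0,1]$, take a weak solution of
$$dX=\hat\mu(X)dt+\hat\sigma(X)dB,\qquad dY=\hat\mu(Y)dt+\hat\sigma(Y)dB+\eta\,dB',\qquad X_0=Y_0=x,$$
where $B'$ is an independent Brownian motion. One exists because the coefficients are bounded and continuous. Let $Z=X-Y$. We will show that, for all small $\rho$ and uniformly in $\eta$,
$$E\int_0^11_{\{\rho\le|Z_t|\le2\rho\}}\,dt\le C\rho^{1-2\beta}.\tag{17}$$

The expected local times of $Z$ at time $2$ are uniformly bounded, so
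$$E\int_0^21_{\{|Z_t|\le3\rho\}}\,d\langle Z\rangle_t\le C\rho.\tag{18}$$
As $d\langle Z\rangle_t\ge\eta^2dt$, this proves (17) when $\eta\ge\rho^\beta$. Assume from now on that $\eta<\rho^\beta$.

*Step 1: increments at a given lag.* There are $R,c_1>0$ such that, for every $y_0$ and every $d$ with $\rho\le|d|\le2\rho$, the set
$$U(y_0,d)=\{y:\ |y-y_0|\le R\rho,\ |\hat\sigma(y)-\hat\sigma(y-d)|\ge c_1\rho^\beta\}$$
has measure at least $c_1\rho$.

Indeed, suppose that all increments of lag $|d|$ within $[y_0,y_0+n|d|]$ are at most $\lambda|d|^\beta$. Every point of this interval is linked to $[y_0,y_0+|d|]$ by at most $n$ such steps. The oscillation bounds then give $cn^\beta\le C+2n\lambda$. This is false if $n$ is large and $\lambda$ is then chosen small. So some increment exceeds $\lambda|d|^\beta$. By the Hölder bound, half of this inequality persists on an interval of length proportional to $\rho$.

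*Step 2: proof of (17).* Fix $t\le1$. Condition on the past at $t$, on the event $\rho\le|Z_t|\le2\rho$. Let $U=U(X_t,Z_t)$ and $h=K\rho^2$.

By Tanaka's formula, the expected local time of $X$ during $[t,t+h]$ at any level in $U$ is at least
$$E|X_{t+h}-X_t|-2R\rho-Ch\ge c\sqrt h-2R\rho-C'h.$$
This exceeds $\rho$ if $K$ is a large constant and $\rho$ is small. The expected time spent by $X$ in $U$ during $[t,t+h]$ is therefore at least $c_2h$, for some $c_2>0$.

Let $S$ be the first time after $t$ at which $|Z-Z_t|=\rho^{1+\beta/2}$. Before $S$, we have $|Z|\le3\rho$, the drift of $Z$ is bounded, and $d\langle Z\rangle\le C\rho^{2\beta}dt$. Chebyshev's inequality gives $P(S<t+h)\le C\rho^\beta$. Moreover, at times $s\in[t,S]$ with $X_s\in U$,
$$|\hat\sigma(X_s)-\hat\sigma(Y_s)|\ge c_1\rho^\beta-C\rho^{\beta(1+\beta/2)}\ge\tfrac12c_1\rho^\beta.$$
The conditional expectation of $\int_t^{t+h}1_{\{|Z|\le3\rho\}}d\langle Z\rangle$ is thus at least
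$$\tfrac14c_1^2\rho^{2\beta}(c_2-C\rho^\beta)h\ge c_3h\rho^{2\beta}.$$
Take expectations, integrate over $t\in[0,1]$, and compare with (18). This proves (17).

*Step 3: conclusion.* Since $\eta>0$, the process $Z$ spends no time at zero. Summing (17) over dyadic scales, and using $\beta<1/2$, gives
$$E\int_0^11_{\{|Z_t|<\rho\}}\,dt\le C\rho^{1-2\beta}.$$
Let $\eta\downarrow0$ along a sequence for which the laws of $(X,Y,B)$ converge. By continuity of the coefficients, the limit consists of two solutions with the same filtration and Brownian motion. The last bound passes to the limit by lower semicontinuity. Hence $X_t\ne Y_t$ for almost every $t\in[0,1]$, almost surely.

Now, for any solution, the joint law of $(X_{\cdot\wedge\kappa},B)$ is unique. Indeed, the law of $X_{\cdot\wedge\kappa}$ is unique, $B_{\cdot\wedge\kappa}$ can be recovered from it because $\hat\sigma>0$, and the later increments of $B$ form an independent Brownian motion. If a strong solution existed, every absorbed solution would therefore be the same function of $B$. The two limit processes would coincide up to a positive time, a contradiction. ∎
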